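# A Polynomial Smoothed Rate for Multiclass SVM Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear multiclass support vector machines are usually trained by block coordinate descent on the dual problem. The method converges linearly, but its rate involves an error bound constant that can be arbitrarily bad. We prove that a small amount of Gaussian noise in the features makes the rate polynomial, for every fixed number of classes. The theorem covers the Weston-Watkins and Crammer-Singer SVMs with arbitrary labels. It assumes no nondegeneracy, which is essential because the dual can remain degenerate after the noise is added. We also show that for the Weston-Watkins SVM the degree of the polynomial must grow at least linearly with the number of classes, even with two features.

## 1. Introduction

The Weston-Watkins (WW) and Crammer-Singer (CS) SVMs are two widely used multiclass extensions of the support vector machine (Weston & Watkins, 1999; Crammer & Singer, 2001). Their linear versions are trained by block coordinate descent (BCD) on the dual, with one block for each training instance (Keerthi et al., 2008; Fan et al., 2008).

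The running time of BCD is the cost of one pass over the data times the number of passes. The first factor is well understood. Wang & Scott (2021) solve the WW subproblem exactly in $O(k\log k)$ time for $k$ classes, matching what was known for the CS-SVM.

Much less is known about the second factor. Wang & Scott (2021) prove that each pass multiplies the dual suboptimality by at most some $\Delta<1$ that depends on the data. Thus $\log(1/\epsilon)/(1-\Delta)$ passes suffice. However, $1/(1-\Delta)$ is unbounded even for problems of fixed size. Linear convergence alone therefore does not tell us whether the solver is efficient on typical data.

We answer this question in the smoothed model of Spielman & Teng (2004). An adversary chooses $n$ labeled instances in $\mathbb R^d$, and each feature then receives Gaussian noise of standard deviation $\sigma$. The labels, margins, regularizer and algorithm are unchanged. We prove two results.

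- For every fixed $k$, with high probability $1/(1-\Delta)$ is polynomial in $n$, $d$, $1/\sigma$ and the scale of the problem (Theorem 3.1).
- For the WW-SVM, the degree of this polynomial is at least $k/4-1$ for even $k$. Moreover, $1/(1-\Delta)$ can be exponential in $k$ when $1/\sigma$ is polynomial in $k$ (Theorem 3.3).

The difficulty is that one random instance appears in $k-1$ constraints. The constraint matrix therefore keeps exact linear dependencies after the perturbation, and the dual solution need not be unique. Our main tool is a way of counting active sets that does not require knowing which dependencies survive.

### 1.1. Related works

Linear convergence of coordinate descent for SVM duals goes back to Luo & Tseng (1992) and Hsieh et al. (2008). Wang & Lin (2014) made it global, with a rate expressed through an error bound constant. Gladin & Ibodova (2026) sharpen this rate for single-coordinate updates and give certificates that can be computed on a given data set. They also exhibit two-instance problems whose contraction factor tends to one. Bounds that avoid error bound constants, such as that of Shalev-Shwartz & Zhang (2013) for the hinge loss, are polynomial in $1/\epsilon$ instead of $\log(1/\epsilon)$.

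Polynomial smoothed bounds are known for the simplex method (Spielman & Teng, 2004; Bach & Huiberts, 2025) and for condition numbers of linear programs (Dunagan et al., 2011). Closest to our question, Anagnostides & Sandholm (2024) obtain a polynomial linear rate for gradient methods in perturbed zero-sum games. In all of these works, the entries of the constraint or payoff matrix receive independent noise, and the problem is almost surely nondegenerate. We borrow from Bach & Huiberts (2025) the idea of comparing all bases with the well-separated ones, which are easier to count.

Least singular values of matrices with repeated random blocks are studied by Cook et al. (2022), Bhaskara et al. (2024), Han (2026) and Collins et al. (2026). Our Proposition 4.5 is an estimate of this kind. We prove it by the method of tubes around ill-posed sets (Bürgisser et al., 2008; Basu & Lerario, 2023). Such estimates concern one matrix pattern fixed in advance. An SVM selects its active constraints after seeing the noise, from exponentially many candidates, and most of our work deals with this selection.

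### 1.2. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all-ones array, and $\mathbf e_j$ for a standard basis vector. A prime denotes a transpose or an adjoint. Norms and inner products of arrays are Euclidean, and $\sigma_{\min}$ is the least singular value. Section numbers starting with "A" refer to the appendix.

## 2. Multiclass linear SVMs

We treat several SVMs at once. A *model* with $k$ classes consists of integer matrices $M_1,\dots,M_k\in\mathbb Z^{k\times m}$ of rank $m$ and a polytope
$$\mathcal P=\{z\in\mathbb R^m:\varphi_j(z)\ge0,\ j\in[p]\}.$$
The $\varphi_j$ are affine with integer coefficients. We require $\mathcal P$ to be *simple*: at each of its points, the gradients of the vanishing $\varphi_j$ are linearly independent. Let $\ell(v)=\max_{z\in\mathcal P}z'v$.

Given instances $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, labels $y_i\in[k]$ and $C>0$, the primal problem is
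$$\min_{W\in\mathbb R^{d\times k}}\ \tfrac12\|W\|^2+C\sum_{i=1}^n\ell(\mathbf 1-M_{y_i}'W'x_i).\tag{P}$$
If $M_y$ has the $k-1$ columns $\mathbf e_y-\mathbf e_j$ with $j\ne y$, then the cube $\mathcal P=[0,1]^{k-1}$ gives the WW-SVM. The simplex $\mathcal P=\{z\ge0:\mathbf 1'z\le1\}$ gives the CS-SVM.

### 2.1. The dual problem

Let $AW\in\mathbb R^{m\times n}$ have columns $M_{y_i}'W'x_i$, so that $A'\beta=\sum_ix_i(M_{y_i}\beta_i)'$. The dual of (P) is
$$\min_{\beta\in\mathcal G}\ g(\beta):=\tfrac12\|A'\beta\|^2-\langle\mathbf 1,\beta\rangle,\qquad\mathcal G:=(C\mathcal P)^n.\tag{D}$$
For the WW-SVM this is the parametrization of Wang & Scott (2021). Let $g^*$ be the minimum and $\mathcal G^*$ the set of minimizers. Every $\beta\in\mathcal G^*$ gives the same matrix $W^*=A'\beta$, the minimizer of (P).

### 2.2. The contraction factor of block coordinate descent

An *outer iteration* of BCD visits the blocks $\beta_1,\dots,\beta_n$ in some order and minimizes $g$ exactly over each of them. Denote its output by $\beta^+$. The *contraction factor* is
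$$\Delta(X):=\sup\frac{g(\beta^+)-g^*}{g(\beta)-g^*},$$
where the supremum is over all $\beta\in\mathcal G\setminus\mathcal G^*$ and all orders.

## 3. Smoothed linear convergence

**Theorem 3.1.** *For every model there is a constant $c$ with the following property. Let $\bar X$ and the labels be arbitrary, and let $X=\bar X+\sigma G$, where $G$ has independent standard Gaussian entries. Let*
$$N\ge\max\{2,\ n,\ d,\ C,\ 1/C,\ \sigma,\ 1/\sigma,\ \max_i\|\bar x_i\|\}.$$
*Then, with probability at least $1-1/N$,*
$$g(\beta)-g^*\ge N^{-c}\operatorname{dist}(\beta,\mathcal G^*)^2\quad\text{for all }\beta\in\mathcal G,\tag{1}$$
*and $\Delta(X)\le1-N^{-c}$.*

Thus $\lceil N^c\log(1/\epsilon)\rceil$ outer iterations reduce the suboptimality by a factor $\epsilon$, from any starting point and in any sequence of orders. For the WW-SVM and the CS-SVM, $c$ depends only on $k$. The proof also gives finite termination.

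**Corollary 3.2.** *With the same probability, after polynomially many outer iterations in $N$, the exact minimizer $W^*$ can be obtained from the current iterate by thresholding and solving one linear system.*

### 3.1. Dependence on the number of classes

The restriction to fixed $k$ cannot be removed.

**Theorem 3.3.** *There is an absolute constant $c_0$ with the following property. For every even $k\ge6$ and $\rho\in(0,1/10]$, there is a WW-SVM data set $\bar X$ with $d=2$, $n\le21k$, $C=1$, $\|\bar x_i\|\le2$ and no empty class, such that*
$$\max_i\|x_i-\bar x_i\|\le\rho k^{-c_0}\quad\Longrightarrow\quad1-\Delta(X)\le k^{c_0}\rho^{k/4-1}.$$

With $\sigma=\rho k^{-c_0-1}$, the hypothesis holds with probability at least $1-21ke^{-k^2/2}>0.99$. Letting $\rho\to0$ shows that $c\ge k/4-1$ in Theorem 3.1. Taking $\rho=1/10$ gives $1-\Delta(X)\le2^{-\Omega(k)}$ at an inverse polynomial noise level. The proof is in Section A.6.

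## 4. Sketch of proof of Theorem 3.1

Replacing $X$ by $\sqrt C X$ and $\beta$ by $\beta/C$, we may assume $C=1$ at the cost of squaring $N$. From here through Section A.5, constants in $O(\cdot)$ depend only on the model, and $\mathrm{poly}$ denotes a quantity at most $N^{O(1)}$. When a statement has polynomially bounded inputs, the exponents in its conclusion may depend on their exponents.

### 4.1. Intuition

Noise does not make the problem nondegenerate. Consider the WW-SVM with $d=1$, $k=4$ and one instance per class, where $x_1\approx1$, $x_2\approx-1$ and $x_3,x_4\approx0$. The optimal weights are close to $(1,-1,0,0)$. Instances 1 and 2 both have margin exactly one against classes 3 and 4. These four constraints have rank three, and their dual variables can be taken near $1/2$. Hence $\mathcal G^*$ is a segment for an open set of data.

We therefore aim to show that each relevant quantity is either exactly zero or at least $1/\mathrm{poly}$. Imagine adding the noise in two stages, with the second much smaller than the first. We show that the relevant active sets are usually determined after the first stage. The second stage then acts on linear systems that are already fixed.

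### 4.2. A walk through of the proof

Let $\mathcal E=[n]\times[p]$. For $e=(i,j)\in\mathcal E$, put $\varphi_e(\beta)=\varphi_j(\beta_i)$ and $a_e=\nabla\varphi_e$. For the analysis, we allow a general margin matrix $b\in\mathbb R^{m\times n}$ in place of $\mathbf 1$ in (D).

**Definition 4.1.** A *pattern* is a set $S\subseteq\mathcal E$. Its system, in the unknowns $(W,\beta,\mu)$, is
$$W=A'\beta,\qquad AW-b=\sum_f\mu_fa_f,\qquad\varphi_f(\beta)=0\ \ (f\in S),\qquad\mu_f=0\ \ (f\notin S).\tag{2}$$
The pattern is *optimal* for $(X,b)$ if this square system is nonsingular and its solution has $\mu_f>0$ for $f\in S$ and $\varphi_f(\beta)>0$ for $f\notin S$.

These are the KKT conditions with strict complementarity. Since $\mathcal P$ is simple, the problem $\min_{z\in\mathcal P}v'z$ has a unique multiplier vector $\hat\mu(v)\in\mathbb R^p$. The map $\hat\mu$ is continuous and piecewise linear, hence Lipschitz. The multipliers of block $i$ at any dual optimum are $\hat\mu(M_{y_i}'W'x_i-b_i)$, where $W$ is the primal optimum. In particular, at most one pattern is optimal.

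We handle degeneracy by a lexicographic perturbation, as in Charnes (1952). For $e\in\mathcal E$ and $h\in\mathbb R^{m\times n}$, set
$$b_e(\eta)=\mathbf 1+\eta a_e+\eta^2h.$$

**Lemma 4.2.** *For every $X$ and $e$, and almost every $h$, there is a pattern $S_e(X,h)$ that is optimal for $(X,b_e(\eta))$ for all sufficiently small $\eta>0$.*

We take $h$ to be standard Gaussian and independent of $X$. Stack the two matrices into $Y=(X;h)\in\mathbb R^{(d+m)\times n}$. Fix $L\le\mathrm{poly}$, and let $\mathcal B$ be the set of such matrices with entries in $[-L,L]$.

The main step says that a coordinate line through $Y$ meets few patterns.

**Proposition 4.3.** *Fix $e\in\mathcal E$. Let $H$ have a single nonzero entry, equal to one and located in the $X$ part. Let $\Omega_S$ be the set of $Y\in\mathcal B$ for which there are $s\in\mathbb R$ and $\eta\in(0,1)$ such that $Y+sH\in\mathcal B$ and $S$ is optimal for $(X+sH,b_e(\eta))$. Then*
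$$\sum_S\Pr(Y\in\Omega_S)\le\mathrm{poly}.$$

To prove this, we move each $Y\in\Omega_S$ to a nearby data set from which $S$ can be recovered, up to polynomially many guesses. The move is a low-rank update that is polynomial in a time parameter. Markov's inequality for polynomials shows that its Jacobian is not too small on average. Bézout's theorem shows that it is at most polynomially many-to-one. A change of variables then gives the bound.

Next we consider systems that are fixed in advance.

**Definition 4.4.** A *local system* is a homogeneous linear system in $(W,\beta,\mu,\kappa)$, where $\kappa$ is a scalar. It consists of $W=A'\beta$, possibly $W=0$, possibly $\kappa=0$, and, for each $i$, any selection from
$$M_{y_i}'W'x_i-\kappa\mathbf 1=\sum_j\mu_{ij}\nabla\varphi_j,\qquad\nabla\varphi_j'\beta_i+\kappa\varphi_j(0)=0,\qquad\mu_{ij}=0,\qquad[\beta_i]_l=0.$$

**Proposition 4.5.** *For $r,\delta\ge1/\mathrm{poly}$ there is $\tau\ge1/\mathrm{poly}$ with the following property. Let $\mathcal L(X)$ be the matrix of a local system that is injective for at least one $X$. Let $X=X_0+rG$ with $X_0$ arbitrary. Then the probability that all entries of $X$ lie in $[-L,L]$ and $\sigma_{\min}(\mathcal L(X))<\tau$ is at most $\delta$.*

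Finally, the pattern $S_e$ identifies a point of $\mathcal G^*$ that maximizes $\varphi_e$, together with a certificate of maximality. The two propositions show that these certificates have polynomial size. They also show that the average of these points lies well inside every constraint that is not tight on all of $\mathcal G^*$. This gives (1), and the bound on $\Delta$ follows by a standard argument. The details are in Section A.5.

## 5. Discussions and future works

For a fixed number of classes, feature noise alone gives dual BCD a polynomial linear rate. For a growing number of classes, slow convergence of the WW-SVM solver can survive the noise.

Our exponent $c$ comes from general theorems of real algebraic geometry and is not explicit. We do not know whether $c=O(k)$, which would match Theorem 3.3. The lower bound uses a specially chosen starting point, and we do not claim it for the start $\beta=0$. Our results also do not cover shrinking heuristics or inexact subproblem solvers.

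## Appendix

### A.1. Tools from real algebraic geometry

Call a subset of $\mathbb R^D$, with $D\le\mathrm{poly}$, *tame* if it is defined by a first-order formula with $O(1)$ quantified real variables and at most $\mathrm{poly}$ distinct polynomials, each of degree at most $\mathrm{poly}$. A function with $O(1)$ real outputs is tame if its graph is. We use two standard facts; see Basu et al. (2006).

First, $O(1)$ successive choices subject to tame conditions can be made by a tame function. Each choice may be among polynomially many alternatives, or of a point in $\mathbb R^{O(1)}$. For the latter, choose one coordinate at a time, in the leftmost interval of admissible values.

Second, the boundary of a tame set lies in the zero set of a nonzero polynomial of degree $\mathrm{poly}$. Indeed, a projection step of cylindrical algebraic decomposition increases the number and degrees of the polynomials only polynomially, whatever the number of variables, and $O(1)$ steps are needed. Thus a tame subset of $\mathbb R$ has polynomially many boundary points. Also, every real tame function $u$ satisfies
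$$P_u(Y,u(Y))=0,\qquad\partial_uP_u(Y,u(Y))\ne0\tag{3}$$
outside a null set, for some polynomial $P_u$ of degree $\mathrm{poly}$. The second condition is obtained by taking $P_u$ squarefree.

We also use a theorem of Pawłucki & Pleśniak (1986, Section 6). For every bounded open semialgebraic set $\mathcal O\subset\mathbb R^D$ there is a constant $K$ such that each point of $\overline{\mathcal O}$ is the starting point $\chi(0)$ of a polynomial curve $\chi$ of degree at most $K$ with
$$\operatorname{dist}(\chi(t),\mathbb R^D\setminus\overline{\mathcal O})\ge t^K/K\qquad(0\le t\le1).$$

**Lemma A.1.** *Let $\mathcal K$ be a bounded semialgebraic set and $\psi:\mathcal K\to(0,\infty)$ a semialgebraic function. There is a constant $K$ with the following property. For each $\zeta\in\mathcal K$ there is a polynomial curve $(\zeta(t),\theta(t))$ starting at $(\zeta,0)$, with degree and coefficients bounded by $K$. For all $t\in(0,1]$ it satisfies $t^K/K\le\theta(t)\le1$, and some $\zeta^\circ\in\mathcal K$ satisfies*
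$$\|\zeta^\circ-\zeta(t)\|\le2\theta(t)^6,\qquad\psi(\zeta^\circ)\ge\theta(t)/2.$$

*Proof.* Apply the theorem above to
$$\mathcal O=\{(\zeta,\theta):0<\theta<1,\ \exists\zeta^\circ\in\mathcal K\text{ with }\|\zeta-\zeta^\circ\|<\theta^6\text{ and }\psi(\zeta^\circ)>\theta\}.$$
Its closure contains $\mathcal K\times\{0\}$ and lies in $\{0\le\theta\le1\}$, which gives the bounds on $\theta(t)$. Approximating a point of the curve from within $\mathcal O$ gives $\zeta^\circ$. The coefficients are bounded because the curve has bounded degree and is bounded on $[0,1]$. ∎

**Lemma A.2.** *Let $\omega(Y)$ be a tame vector and $E(Y)$ a tame matrix, each with $O(1)$ entries. Let $U(Y)$ and $V(Y)$ have $O(1)$ columns and solve a square nonsingular linear system*
$$\Lambda_{\omega(Y)}(U,V,YV,Y'U)=0.\tag{4}$$
*Here $\Lambda_\omega$ is an affine map whose coefficients are fixed polynomials of degree $O(1)$ in $\omega$. Put $\Phi(Y)=Y+UEV'$. After a null set is removed from the domain, every point has at most $\mathrm{poly}$ preimages at which $\det D\Phi\ne0$.*

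*Proof.* Remove a null set so that the domain is open, all functions are $C^1$, and (3) holds for every entry $u$ of $(\omega,E)$. Given $Y^*$, consider the following square system in the unknowns $(U,V;\omega,E,\Theta_1,\Theta_2)$:
$$\begin{aligned}
&\Lambda_\omega(U,V,\,Y^*V-U\Theta_1,\,(Y^*)'U-V\Theta_2)=0,\\
&\Theta_1=EV'V,\qquad\Theta_2=E'U'U,\\
&P_u(Y^*-UEV',u)=0\quad\text{for each entry }u\text{ of }(\omega,E).
\end{aligned}$$
With $Y:=Y^*-UEV'$, the second line turns the first into (4). Hence distinct preimages of $Y^*$ give distinct solutions.

Suppose that a preimage has $\det D\Phi\ne0$. Take a vector in the kernel of the linearized system, and let $\dot Y$ be the change it induces in $Y$. By (3), the changes in $\omega$ and $E$ are the derivatives of $\omega(Y)$ and $E(Y)$ along $\dot Y$. By nonsingularity of (4), the same is true of $U$ and $V$. Thus $D\Phi\,\dot Y=0$. So $\dot Y=0$, and the kernel vector vanishes. The solution is therefore isolated over $\mathbb C$.

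Let $n_1\le\mathrm{poly}$ be the number of entries of $(U,V)$ and $n_2=O(1)$ the number of other unknowns. The first $n_1$ equations have degree at most one in $(U,V)$, and all equations have degree at most some $D\le\mathrm{poly}$. By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of isolated solutions is at most the coefficient of $a^{n_1}b^{n_2}$ in $(a+Db)^{n_1}(Da+Db)^{n_2}$. This is at most $\binom{n_1+n_2}{n_2}D^{2n_2}\le\mathrm{poly}$. ∎

### A.2. Proof of Lemma 4.2

For any $b$, let $\beta$ be an extreme point of the set of dual minimizers, and let $S$ be its set of active constraints. We claim that (2) is nonsingular. A solution $(\dot W,\dot\beta,\dot\mu)$ of the homogeneous system satisfies
$$\|\dot W\|^2=\langle A\dot W,\dot\beta\rangle=\sum_{f\in S}\dot\mu_f\langle a_f,\dot\beta\rangle=0.$$
The objective is then affine along $\dot\beta$, and small steps in both directions are feasible. Both steps give minimizers, so $\dot\beta=0$ by extremality. Simplicity of $\mathcal P$ gives $\dot\mu=0$.

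Thus $S$ is optimal unless $\mu_f=0$ for some $f\in S$. For any nonsingular pattern $S$ and $f\in S$, the multiplier $\mu_f$ is a nonconstant affine function of $b$, because adding $a_f$ to $b$ lowers it by one. For almost every $h$, all these multipliers are therefore nonzero polynomials in $\eta$ at $b=b_e(\eta)$. So an optimal pattern exists for all but finitely many $\eta$. It is determined by the signs of finitely many polynomials, and these are constant for small $\eta>0$. ∎

### A.3. Proof of Proposition 4.3

#### A.3.1. Visible patterns

Let $I\subseteq[n]$ with $|I|\le k+1$, and let $X_I$ consist of the corresponding columns of $X$. For $\Gamma\in\mathbb R^{k\times|I|}$ and scalars $\lambda_1,\lambda_2$, put $b_i=\lambda_1\mathbf 1+\lambda_2h_i$. The *relaxed problem* for $Y=(X;h)$ is
$$\min_W\ \tfrac12\|W-X_I\Gamma'\|^2+\sum_{i\notin I}\ell(b_i-M_{y_i}'W'x_i).\tag{5}$$
Its multipliers are $\hat\mu(M_{y_i}'W'x_i-b_i)$ for $i\notin I$, evaluated at the minimizer.

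Fix $L_1\le\mathrm{poly}$. Call $S$ *$\theta$-visible from $Y$* if there are a set $I$, parameters $(s,\Gamma,\lambda_1,\lambda_2)$ with entries in $[-L_1,L_1]$, and a matrix $Y^\circ$ such that:

1. $\|Y^\circ-Y-sH\|\le L_1\theta^6$;
2. for $i\notin I$, the multiplier $(i,j)$ of the relaxed problem for $Y^\circ$ is at least $\theta^2/L_1$ if $(i,j)\in S$, and is zero otherwise.

**Lemma A.3.** *There is $\theta_0\ge1/\mathrm{poly}$ with the following property. For every $\theta_1\ge1/\mathrm{poly}$ and every $Y$ with entries in $[-L_1,L_1]$, at most $\mathrm{poly}$ patterns are $\theta$-visible from $Y$ for some $\theta\in[\theta_1,\theta_0]$.*

*Proof.* Classify the witnesses by $I$, by the dyadic interval containing $\theta$, and by the cube of side $\theta_1^6$ containing the $O(1)$ parameters. There are polynomially many classes.

For two witnesses in one class, the objectives (5) differ by at most $\mathrm{poly}\cdot\theta^6$ on a ball of polynomial radius containing both minimizers. By strong convexity, the minimizers differ by at most $\mathrm{poly}\cdot\theta^3$. Since $\hat\mu$ is Lipschitz, so do the multipliers. These polynomial factors do not depend on $\theta_1$.

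If $\theta_0$ is small enough, the difference is less than $\theta^2/(4L_1)$. The two patterns then agree outside $I\times[p]$, so each class yields $O(1)$ patterns. ∎

#### A.3.2. A configuration of bounded size

Fix $S$ and let $Y\in\Omega_S$. All choices below are made tamely. This is possible because, by Cramer's rule, the solution of (2) is a rational function of degree $\mathrm{poly}$ in $(Y,s,\eta)$.

Choose $(s,\eta)$ as in the definition of $\Omega_S$, and put $\hat X=X+sH$. Let $(W,\beta,\mu)$ solve (2) for $(\hat X,b_e(\eta))$, and let $\alpha_i=M_{y_i}\beta_i$.

Among the $\alpha_i$, choose a basis of their span of maximum volume. Let $I$ consist of its indices and the instance to which $e$ belongs. Put $\Gamma=[\alpha_i]_{i\in I}$. By maximality of the volume, for $i\notin I$ we have $\alpha_i=\Gamma\gamma_i$ with $\|\gamma_i\|_\infty\le1$, where $\gamma_i$ is a linear function of $\alpha_i$. Therefore
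$$W=\widetilde W\Gamma',\qquad\widetilde W:=\hat X_I+\sum_{i\notin I}\hat x_i\gamma_i'.$$

Let the columns of $Q$ be an orthonormal basis of the column space of $\widetilde W$. Write
$$\widetilde W=L_0QR,\qquad\xi_i=(\pi_i,\chi_i,\gamma_i):=(Q'\hat x_i/L_0,\ h_i/L_0,\ \gamma_i).$$
Here $1\le L_0\le\mathrm{poly}$ is fixed, and is large enough that $R$ and all $\xi_i$ have entries in $[-1,1]$. With $\kappa_1=L_0^{-2}$ and $\kappa_2=\eta^2/L_0$, we have for $i\notin I$
$$L_0^{-2}(M_{y_i}'W'\hat x_i-\mathbf 1-\eta^2h_i)=M_{y_i}'\Gamma R'\pi_i-\kappa_1\mathbf 1-\kappa_2\chi_i.$$

Split the instances outside $I$ into $O(1)$ *groups*, according to their label $y$ and the set $T=\{j:(i,j)\in S\}$. In a group, each $\xi=(\pi,\chi,\gamma)$ satisfies two conditions:

- $\Gamma\gamma=M_yz$ for some $z$, with $\varphi_j(z)=0$ for $j\in T$ and $\psi_j(\xi):=\varphi_j(z)>0$ for $j\notin T$;
- $M_y'\Gamma R'\pi-\kappa_1\mathbf 1-\kappa_2\chi=\sum_{j\in T}\psi_j(\xi)\nabla\varphi_j$, with coefficients $\psi_j(\xi)>0$.

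The vector $z$ and the coefficients are unique, and are computed by fixed left inverses. For fixed $(R,\Gamma,\kappa_1,\kappa_2)$, the conditions are thus affine equations in $\xi$ together with strict affine inequalities $\psi_j(\xi)>0$, $j\in[p]$.

In each group, choose *reference points* $\xi_{(1)},\dots,\xi_{(\nu)}$ among the $\xi_i$, spanning a simplex of maximum volume in their affine hull. Then $\nu=O(1)$ and
$$\xi_i=\sum_l[z_i]_l\,\xi_{(l)},\qquad\mathbf 1'z_i=1,\qquad\|z_i\|_\infty\le1.$$
For each $j$, let $u_j$ be the probability vector proportional to $(\psi_j(\xi_{(l)}))_{l\le\nu}$. Since $\psi_j(\xi_i)>0$,
$$u_j'z_i>0\quad\text{for every }i\text{ in the group}.\tag{6}$$

The *configuration* $\zeta$ consists of $(R,\Gamma,\kappa_1,\kappa_2)$ and the reference points and vectors $u_j$ of all groups. It has $O(1)$ entries, bounded by a constant. Let $\mathcal K$ be the set of all tuples with the same shape and the same bound in which the reference points satisfy the two conditions and the $u_j$ are defined from them as above. Let $\psi(\zeta)$ be the minimum of $1$ and all values $\psi_j(\xi_{(l)})$.

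Only $O(1)$ different pairs $(\mathcal K,\psi)$ can occur, and they do not depend on $n$ or $d$. Hence Lemma A.1 applies with $K=O(1)$.

#### A.3.3. Moving the data

Choose the curve $(\zeta(t),\theta(t))$ of Lemma A.1. For a constant $K_1$ to be fixed and $t\le1/K_1$, put
$$z_i(t)=(1-K_1t)z_i+K_1t\,\mathbf 1/\nu,\qquad\xi_i(t)=\sum_l[z_i(t)]_l\,\xi_{(l)}(t).$$
Leave $h_I$ unchanged and define
$$\begin{aligned}
\hat x_i(t)&=\hat x_i+L_0Q(\pi_i(t)-\pi_i),\qquad h_i(t)=L_0\chi_i(t)\qquad(i\notin I),\\
\hat X_I(t)&=L_0QR(t)-\sum_{i\notin I}\hat x_i(t)\gamma_i(t)'.
\end{aligned}\tag{7}$$
Set $\Phi_t(Y)=(\hat X(t)-sH;\,h(t))$. This is a polynomial of degree $O(1)$ in $t$ whose coefficients are semialgebraic in $Y$. Moreover, $\Phi_0(Y)=Y$ and $\|\Phi_t(Y)-Y\|\le\mathrm{poly}\cdot t$.

**Lemma A.4.** *For suitable $K_1=O(1)$ and $L_1\le\mathrm{poly}$, the pattern $S$ is $\theta(t)$-visible from $\Phi_t(Y)$ for all $t\in(0,1/K_1]$.*

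*Proof.* Write $\theta=\theta(t)$ and take $\zeta^\circ$ from Lemma A.1. The curve has bounded coefficients, so $\theta=O(t)$ and $\|\zeta^\circ-\zeta\|=O(t)$, with constants independent of $K_1$.

Define $\xi_i^\circ$ and $Y^\circ$ by the formulas above, using $\zeta^\circ$ in place of $\zeta(t)$ and the same $z_i(t)$. Then $\|Y^\circ-\Phi_t(Y)-sH\|\le\mathrm{poly}\cdot\theta^6$.

With the parameters of $\zeta^\circ$, the affine equations of a group hold at its reference points. Hence they hold at each $\xi_i^\circ$. By (6),
$$(u_j^\circ)'z_i(t)\ge u_j'z_i(t)-\|u_j^\circ-u_j\|_1\ge K_1t/\nu-O(t)\ge t$$
if $K_1$ is large enough. It follows that $\psi_j^\circ(\xi_i^\circ)\ge t\,\psi(\zeta^\circ)\ge t\theta/2=\Omega(\theta^2)$.

Put $W^\circ=L_0QR^\circ(\Gamma^\circ)'$, and define $\beta_i^\circ$ by $M_{y_i}\beta_i^\circ=\Gamma^\circ\gamma_i^\circ$. The last line of (7) gives
$$W^\circ=X_I^\circ(\Gamma^\circ)'+\sum_{i\notin I}x_i^\circ(M_{y_i}\beta_i^\circ)'.$$
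Also $Q'x_i^\circ=L_0\pi_i^\circ$. Together with the two conditions of each group, this gives the KKT conditions of (5) for $Y^\circ$, with parameters $\Gamma^\circ$, $\lambda_1=L_0^2\kappa_1^\circ$ and $\lambda_2=L_0\kappa_2^\circ$. The multipliers are $L_0^2\psi_j^\circ(\xi_i^\circ)$ on $S$ and zero elsewhere. ∎

#### A.3.4. Counting preimages

**Lemma A.5.** *Fix $t$. After a null set is removed from $\Omega_S$, every point has at most $\mathrm{poly}$ preimages under $\Phi_t$ at which $\det D\Phi_t\ne0$.*

*Proof.* Split $\Omega_S$ into polynomially many pieces according to $I$, the rank of $\widetilde W$, and the indices of the reference points. We apply Lemma A.2 on each piece.

For a group $J$, let $Z_J\in\mathbb R^{n\times\nu}$ have rows $z_i'$ for $i\in J$ and zero rows elsewhere. Since $\mathbf 1'z_i=1$, both $\xi_i$ and $\xi_i(t)$ are linear functions of $z_i$, with tame coefficients common to the group. The change in the columns indexed by $I$ is
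$$L_0Q\Big(R(t)-R-\sum_{i\notin I}(\pi_i(t)-\pi_i)\gamma_i(t)'\Big)-\sum_{i\notin I}\hat x_i(\gamma_i(t)-\gamma_i)'.$$
Therefore $\Phi_t(Y)=Y+UEV'$ with $E$ tame, where:

- $U$ contains the columns of $Q$ and of each $\hat XZ_J$, padded with zeros, and the basis vectors of the $m$ rows of $h$;
- $V$ contains the columns of each $Z_J$ and the vectors $\mathbf e_i$, $i\in I$.

Add the columns of $W$ and $\widetilde W$ to $U$. Add the rows of $\beta$, $\mu$, $[\alpha_i]$ and $[\xi_i]$ to $V$, taking $\xi_i=0$ for $i\in I$. Give these extra columns zero coefficients in $E$.

Let $\omega$ consist of $s$, $\eta$, and the coefficients that express $\gamma_i$ through $\alpha_i$, $Q$ through $\widetilde W$, and $z_i$ through $\xi_i$. These are $O(1)$ tame quantities.

The system (2), together with $\alpha_i=M_{y_i}\beta_i$, is nonsingular and involves $Y$ only through $YV$ and $Y'U$. The remaining nonconstant columns are defined in the order $\gamma$, $\widetilde W$, $Q$, $(\pi,\chi)$, $Z_J$, $\hat XZ_J$. Each is an affine expression in earlier columns and their images under $Y$ or $Y'$, with coefficients polynomial in $\omega$. The combined system is block triangular and nonsingular, and it has the form (4). ∎

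#### A.3.5. The change of variables

Let $\varpi$ be the density of $Y$. Take $L_1\ge L+1$ from Lemma A.4, and then $\theta_0$ from Lemma A.3. Choose $t_0\in[1/\mathrm{poly},1/K_1]$ so that, for $t\le t_0$ and $Y\in\Omega_S$,
$$\theta(t)\le\theta_0,\qquad\|\Phi_t(Y)-Y\|\le1,\qquad\varpi(Y)\le2\varpi(\Phi_t(Y)).$$

For almost every $Y\in\Omega_S$, the function $t\mapsto\det D\Phi_t(Y)$ is a polynomial of degree at most some $D\le\mathrm{poly}$, and it equals one at $t=0$. Let $M\ge1$ be its maximum modulus on $[0,t_0]$. By Markov's inequality for polynomials, its derivative there is at most $2D^2M/t_0$ in absolute value. Its modulus is therefore at least $1/2$ on a subinterval of length $t_0/(4D^2)$. With $t_1=t_0/(8D^2)$, we get
$$\int_{t_1}^{t_0}|\det D\Phi_t(Y)|\,dt\ge\frac{t_0}{16D^2}.$$

Put $\theta_1=t_1^K/K$. Let $\mathcal V_S$ be the set of matrices with entries in $[-L_1,L_1]$ from which $S$ is $\theta$-visible for some $\theta\in[\theta_1,\theta_0]$. By Lemma A.4, $\Phi_t(\Omega_S)\subseteq\mathcal V_S$ for $t\in[t_1,t_0]$. The area formula and Lemma A.5 give
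$$\Pr(Y\in\Omega_S)\le\frac{32D^2}{t_0}\int_{t_1}^{t_0}\!\int_{\Omega_S}|\det D\Phi_t(Y)|\,\varpi(\Phi_t(Y))\,dY\,dt\le\mathrm{poly}\cdot\Pr(Y\in\mathcal V_S).$$
All bounds are uniform in $S$. By Lemma A.3, each matrix belongs to at most $\mathrm{poly}$ of the sets $\mathcal V_S$. Summing over $S$ completes the proof. ∎

### A.4. Proof of Proposition 4.5

We first show that a small singular value forces $X$ to be near a matrix at which $\mathcal L$ is not injective.

Let $(W,\beta,\mu,\kappa)$ be a unit vector. Split the instances into $O(1)$ groups $J$ according to their label and their selection of equations. Let $Q_0$ be an orthonormal basis of the column space of $W$.

For each group, choose $Z_J\in\mathbb R^{|J|\times O(1)}$ with orthonormal columns, the first being $\mathbf 1/\sqrt{|J|}$, whose span contains the rows of $Q_0'X_J$, $\beta_J$ and $\mu_J$. Extend $Q_0$ to a matrix $Q=[Q_0,Q_1]$ with $O(1)$ orthonormal columns whose span contains the columns of every $X_JZ_J$. Write
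$$\Xi_J=Q'X_JZ_J,\qquad W=Q_0R,\qquad\beta_J=B_JZ_J',\qquad\mu_J=D_JZ_J'.$$
Then $v=(R,(B_J),(D_J),\kappa)$ is a unit vector of dimension $O(1)$.

For any $\tilde\Xi$, define $\tilde X_J=X_J+Q(\tilde\Xi_J-\Xi_J)Z_J'$. Then $\|\tilde X-X\|=\|\tilde\Xi-\Xi\|$ and
$$\tilde X_JZ_J=Q\tilde\Xi_J,\qquad Q_0'\tilde X_J=[\,I\ \ 0\,]\,\tilde\Xi_JZ_J'.$$
Substitute these identities into the local system. The squared residual at $\tilde X$ of the vector encoded by any $\tilde v$ equals $F(\tilde\Xi,\tilde v,(\sqrt{|J|})_J)$. Here $F$ is an integer polynomial from a finite list that depends only on the model.

For positive integers $a_1,a_2$, consider all pairs $(\Xi,v)$ with $\|\Xi\|\le a_1$ and $\|v\|=1$ such that $F$ has no zero with $\|\tilde v\|=1$ and $\|\tilde\Xi-\Xi\|<1/a_2$. This set is compact, and $F$ is positive on it. Let $\varepsilon>0$ be the minimum of $F$ there, with $\varepsilon=1$ if the set is empty.

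By quantifier elimination, the graph of $\varepsilon$ as a function of $(a_1,a_2,(|J|)_J)$ is described by a fixed finite family of integer polynomials. Substitute these integer arguments. Then $\varepsilon$ is a root of one of the resulting nonzero univariate polynomials, since otherwise the describing formula would hold on an interval. When $a_1,a_2\le\mathrm{poly}$, that polynomial has integer coefficients of size $\mathrm{poly}$. Cauchy's root bound gives $\varepsilon\ge1/\mathrm{poly}$.

Take $a_1\ge L\sqrt{dn}$. We have shown that for each $a_2\le\mathrm{poly}$ there is $\tau\ge1/\mathrm{poly}$ such that $\sigma_{\min}(\mathcal L(X))<\tau$ places $X$ within $1/a_2$ of a matrix at which $\mathcal L$ is not injective. All such matrices lie in the zero set $\mathcal Z$ of one nonzero maximal minor of $\mathcal L$, of degree at most $D\le\mathrm{poly}$.

By Basu & Lerario (2023, Theorem 1.1), a uniform point in any ball of radius $\varrho$ in $\mathbb R^{dn}$ is within distance $t$ of $\mathcal Z$ with probability at most $44\,dnDt/\varrho$. The law of $X$ is a mixture of uniform laws on balls centered at $X_0$, in which $(\varrho/r)^2$ is chi-squared with $dn+2$ degrees of freedom. Thus $\mathbb E[1/\varrho]\le1/r$, and the probability in question is at most $44\,dnD/(a_2r)$. A suitable $a_2\le\mathrm{poly}$ makes this at most $\delta$. ∎

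### A.5. Putting it all together

#### A.5.1. The patterns are stable

Choose $L\le\mathrm{poly}$ so that $\Pr(Y\notin\mathcal B)\le\delta_0:=1/(16Ndn|\mathcal E|)$. For $r\le\sigma/2$, write
$$X=X_0+rG_1,\qquad\tilde X=X_0+rG_2.$$
Here $X_0$ is Gaussian with mean $\bar X$ and entry variance $\sigma^2-r^2$, and $G_1,G_2$ are independent standard Gaussian matrices. Pass from $X$ to $\tilde X$ by replacing one entry at a time. Each intermediate matrix has the law of $X$.

Consider one replacement, and condition on $h$ and the other entries. Suppose that these lie in $[-L,L]$. For each $S$, the values in $[-L,L]$ of the remaining entry at which $S_e=S$ form a tame set. This set has polynomially many boundary points. If it is nonempty, then $Y\in\Omega_S$ for every value of the entry in $[-L,L]$. By Proposition 4.3, the expected total number of boundary points is at most $\mathrm{poly}$.

A given point lies between the old and new values of the entry with probability $O(r/\sigma)$. Summing over replacements and over $e$,
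$$\Pr\big(S_e(X,h)\ne S_e(\tilde X,h)\text{ for some }e\big)\le dn|\mathcal E|\,(2\delta_0+\mathrm{poly}\cdot r).$$
Fix $r\ge1/\mathrm{poly}$ so that this is at most $1/(4N)$.

#### A.5.2. The stable patterns are well conditioned

Condition on $(X_0,G_2,h)$, and write $S_e=S_e(\tilde X,h)$. These patterns are now fixed, while $X=X_0+rG_1$ is still random.

Let $(W^e,\beta^e,\mu^e)$ solve (2) for $S_e$ and $b=\mathbf 1$, as a rational function of $X$. Let $\mathcal F$ be the set of $e$ for which $\varphi_e(\beta^e)$ vanishes identically. Define
$$T\beta=\big(A'\beta,\ (\langle a_e,\beta\rangle)_{e\in\mathcal F}\big).$$
We apply Proposition 4.5 to polynomially many local systems. For some $\tau\ge1/\mathrm{poly}$, the following statements hold when $Y\in\mathcal B$, apart from an event of probability $1/(4N)$.

**(a)** *The matrix of (2) for each $S_e$ has least singular value at least $\tau$.* Homogenize (2) with $\kappa$ and add the equation $\kappa=0$. This system is injective at $\tilde X$.

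**(b)** *Each $\varphi_f(\beta^e)$ and each $\mu_f^e$ either vanishes identically or has modulus at least $\tau$.* If the quantity does not vanish identically, add the equation setting it to zero to the homogenized system. The result is injective for generic $X$. Test it on $(W^e,\beta^e,\mu^e,1)$, which has norm at least one.

**(c)** *Every $v$ in the range of $T$ has a preimage of norm at most $\|v\|/\tau$.* Choose coordinates of $\beta$ that index a column basis of $T$ for generic $X$. Use the local system that sets $W$, $\mu$, $\kappa$, the other coordinates of $\beta$, and $\langle a_e,\beta\rangle$ for $e\in\mathcal F$ to zero. The chosen columns then have least singular value at least $\tau$. They span the range, because the rank never exceeds the generic rank.

Also, $\min_i\|x_i\|\ge1/\mathrm{poly}$ apart from an event of probability $1/(4N)$. Hence, with probability at least $1-1/N$, all these statements hold, $Y\in\mathcal B$, and $S_e=S_e(X,h)$ for every $e$. We work on this event.

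#### A.5.3. Quadratic growth

Letting $\eta\to0$ shows that each $\beta^e$ lies in $\mathcal G^*$. So $W^e=W^*$, and $\mu^e=:\mu^*$ does not depend on $e$. For $\beta\in\mathcal G$,
$$\varepsilon:=g(\beta)-g^*=\tfrac12\|A'\beta-W^*\|^2+\sum_f\mu_f^*\varphi_f(\beta)\le\mathrm{poly}.\tag{8}$$

Let $(\dot W,\dot\beta,\dot\mu)$ be the derivative at $\eta=0$ of the solution of (2) for $S_e$ and $b_e(\eta)$. By (a), it has norm at most $\mathrm{poly}$. It satisfies
$$A\dot W-a_e=\sum_{f\in S_e}\dot\mu_fa_f,$$
and $\dot\mu_f\ge0$ whenever $\mu_f^*=0$. Taking the inner product with $\beta-\beta^e$ gives
$$\varphi_e(\beta)-\varphi_e(\beta^e)=\langle\dot W,A'\beta-W^*\rangle-\sum_{f\in S_e}\dot\mu_f\varphi_f(\beta)\le\mathrm{poly}\cdot\sqrt\varepsilon.\tag{9}$$
For the inequality, drop the terms with $\mu_f^*=0$. In the others, $\varphi_f(\beta)\le\varepsilon/\tau$ by (b) and (8).

Let $\beta^\circ\in\mathcal G^*$ be the average of the $\beta^e$. For $e\notin\mathcal F$, (b) gives $\varphi_e(\beta^\circ)\ge\tau/|\mathcal E|$. For $e\in\mathcal F$, applying (9) to $\beta^\circ$ gives $\varphi_e(\beta^\circ)=0$. Thus (8) and (9) imply $\|T(\beta-\beta^\circ)\|\le\mathrm{poly}\cdot\sqrt\varepsilon$.

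By (c), there is $\beta^1$ with $T\beta^1=T\beta^\circ$ and $\|\beta^1-\beta\|\le\mathrm{poly}\cdot\sqrt\varepsilon$. This point satisfies the constraints in $\mathcal F$ with equality, and violates the others by at most $\mathrm{poly}\cdot\sqrt\varepsilon$. Consequently
$$\beta^2=(1-\lambda)\beta^1+\lambda\beta^\circ$$
is feasible for some $0\le\lambda\le\min\{1,\mathrm{poly}\cdot\sqrt\varepsilon\}$.

If $\mu_f^*>0$, then $\varphi_f(\beta^f)=0$, so $f\in\mathcal F$ by (b). Since $A'\beta^2=W^*$, identity (8) shows that $\beta^2\in\mathcal G^*$. Finally, $\|\beta-\beta^2\|\le\mathrm{poly}\cdot\sqrt\varepsilon$. This proves (1).

#### A.5.4. The rate and finite termination

The remaining step is the usual feasible descent argument (Luo & Tseng, 1992; Wang & Lin, 2014). The Hessian of block $i$ is $\|x_i\|^2M_{y_i}'M_{y_i}$, so exact minimization gives
$$g(\beta)-g(\beta^+)\ge\|\beta^+-\beta\|^2/\mathrm{poly}.$$
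Let $\beta^{(i)}$ be the iterate just after block $i$ is updated, and let $\beta^*$ be the point of $\mathcal G^*$ nearest to $\beta^+$. Block optimality gives $\langle\nabla_ig(\beta^{(i)}),\beta_i^+-\beta_i^*\rangle\le0$. By convexity,
$$g(\beta^+)-g^*\le\sum_i\langle\nabla_ig(\beta^+)-\nabla_ig(\beta^{(i)}),\beta_i^+-\beta_i^*\rangle\le\mathrm{poly}\cdot\|\beta^+-\beta\|\,\|\beta^+-\beta^*\|.$$
With (1), this yields $g(\beta^+)-g^*\le\mathrm{poly}\cdot(g(\beta)-g(\beta^+))$. Hence $\Delta(X)\le1-1/\mathrm{poly}$, which proves Theorem 3.1. ∎

For Corollary 3.2, let $W=A'\beta$ be the current weights. By (8), after polynomially many outer iterations the vectors $\hat\mu(M_{y_i}'W'x_i-\mathbf 1)$ are within $\tau/3$ of the blocks of $\mu^*$. By (b), thresholding at $\tau/2$ recovers the support $S^*$ of $\mu^*$. System (2) for $S^*$ and $b=\mathbf 1$ has a solution with $W=W^*$. The first computation in Section A.2 shows that all its solutions have the same $W$. ∎

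### A.6. Proof of Theorem 3.3

In this section all constants are absolute. We index the WW dual variables by pairs $(i,j)$ with $j\ne y_i$. The *margin* of such a pair is $x_i'(w_{y_i}-w_j)$, where $w_j$ is column $j$ of $W$.

#### A.6.1. The data set

Write $k=2q+4$. There is a center class $o$, and there are level classes $0,\dots,q$. Let $v_l=(1,0)'$ for even $l$ and $v_l=(0,1)'$ for odd $l$. The target weights are $\bar w_o=0$ and $\bar w_l=\rho^lv_l$.

We use $q+2$ *structural* instances, each with a set of *tight classes*:

- the axis instance $(0,1)'$, with $o$ and the even levels;
- the axis instance $(1,0)'$, with $o$ and the odd levels;
- for $0\le l<q$, the chord instance $\rho v_l+v_{l+1}$, with levels $l$ and $l+1$.

For each such instance $\bar x$, the scores $\bar x'\bar w_j$ of its tight classes agree. Label each structural instance by a new class of its own. Give that class the weight $(a,a)'$ for which the margin against the tight classes is one. Then $a\in[10/11,1]$, and there are now $k$ classes.

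Let $B$ be the set of pairs formed by a structural instance and one of its tight classes. No other pair has margin one:

- Against another new class, a structural instance has margin at most $1/10$.
- For an axis instance, the tight score is zero, and the other levels have positive scores.
- For chord $l$, the tight score is $\rho^{l+1}$. Class $o$ has score zero, and every other level has a positive score differing from $\rho^{l+1}$ by a factor of at least $\rho^{-2}$.

Set $\bar\beta=1/2$ on $B$. Elsewhere set $\bar\beta=1$ if the margin is below one, and $\bar\beta=0$ otherwise.

Center the target weights so that they sum to zero, which does not change any margin. Subtract from them the contribution of the structural instances to $A'\bar\beta$. The remainder has columns $f_j$ with $\sum_jf_j=0$ and $\|f_j\|\le2k$.

For each class $j$, add 20 instances equal to $f_j/(20k)$ with label $j$. Their margins are below $1/5$, and we set all their dual variables to one. Together they contribute $\sum_jf_j(\mathbf e_j-\mathbf 1/k)'$, which is exactly the remainder. So $\bar\beta$ and the centered weights satisfy the KKT conditions, and $n=20k+q+2\le21k$.

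#### A.6.2. The active set survives perturbation

Let $A_B$ consist of the rows of $A$ indexed by $B$. We claim that at $\bar X$ it has a right inverse of operator norm $O(\sqrt k)$.

Take a right-hand side with entries in $[-1,1]$, and set $w_o=0$ and $v_0'w_0=0$. The axis equations determine each $v_{l+1}'w_l$, with modulus at most two. The chord equations then give
$$v_{l+1}'w_{l+1}=\rho\,v_l'w_l+O(1).$$
Each new class occurs in the equations of only one instance. So there is a solution with all entries $O(1)$, which proves the claim.

Now perturb every instance by at most $\varepsilon=\rho k^{-c_0}$, with $c_0$ large. Keep the dual variables outside $B$, and solve for those in $B$ so that the margins in $B$ equal one. Call the result $\beta^*$. By the claim, the dual variables and weights move by at most $\varepsilon k^{O(1)}$. Hence $\beta^*\in[1/4,3/4]$ on $B$, and the margins that were below $1/5$ remain below one.

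For the other pairs we need relative errors. Let $W$ be any matrix for which the tight scores of each perturbed structural instance agree. The axis equations give $w_l-w_o=t_l\tilde v_l$, where $\tilde v_l=v_l+O(\varepsilon)$ is a unit vector. The chord equations give $t_{l+1}=\rho t_l(1+O(\varepsilon/\rho))$. Thus
$$t_l=t_0\rho^l\big(1+O(k\varepsilon/\rho)\big).\tag{10}$$

For $W=A'\beta^*$, the number $t_0$ is close to one. By (10), each nonzero score $x'(w_l-w_o)$ of a structural instance changes by a factor in $[1/2,2]$. The zero scores remain zero. So every remaining margin stays on its original side of one, and $\beta^*\in\mathcal G^*$.

#### A.6.3. A slow direction

Let $e$ be the pair formed by the last chord instance $x$ and the class $o$. Its optimal margin is $1+s$, with $0<s\le2\rho^q$.

Decompose row $e$ of $A$ as $A_B'\nu+Z$ with $A_BZ=0$. Then $\|\nu\|\le k^{O(1)}$. Equation (10) applies to $Z$, whose columns we denote by $z_j$. Taking the inner product of row $e$ with $Z$ gives
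$$\|Z\|^2=x'(z_q-z_o)\le2\rho^q\|z_0-z_o\|\le3\rho^q\|Z\|.$$

Obtain $\beta^0$ from $\beta^*$ by raising coordinate $e$ from zero to $\lambda$ and subtracting $\lambda\nu$ on $B$. This is feasible for some $\lambda\in[k^{-O(1)},1]$, and
$$g(\beta^0)-g^*=\tfrac12\lambda^2\|Z\|^2+\lambda s\le3\rho^q.$$

We may assume $\Delta:=\Delta(X)<1$. Run BCD from $\beta^0$. After $t$ outer iterations the suboptimality is at most $3\rho^q\Delta^t$. It is also at least $s\beta_e^t$, so $\beta_e^t\to0$.

Since $M_y'M_y\succeq I$ and $\|x\|\ge1/2$, the next outer iteration changes $\beta_e$ by at most $2\sqrt{6\rho^q\Delta^t}$. Summing over $t$,
$$\lambda\le\frac{2\sqrt6\,\rho^{q/2}}{1-\sqrt\Delta}.$$
Therefore $1-\Delta\le2(1-\sqrt\Delta)\le k^{O(1)}\rho^{q/2}$. Since $q/2=k/4-1$, the theorem follows. ∎
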